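# The Price of Interpolation: When Structured Kernel Interpolation Is Harder Than the Exact Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Kernel Interpolation (SKI) replaces a Gaussian process (GP) kernel by its interpolant from a grid, giving up accuracy to gain speed. We ask whether this replacement can make inference *harder*, and we determine when it does. Take a Matérn kernel of smoothness $\nu$, grid spacing $h$, noise level $\sigma$, and $n$ evenly spread inputs in dimension $d$. If $\sigma\ge h^\nu$ or $d=1$, we compute the SKI posterior mean in nearly linear time. If $d\ge2$ and $\sigma$ is polynomially smaller than $h^\nu$, the SKI mean can encode arbitrary polynomially conditioned linear systems. Up to logarithms, time $n^\beta$ at all polynomially small noise levels would solve such systems with $N$ nonzeros in time $N^{\beta d/(d-1)}$. On the same inputs, the *exact* GP mean takes nearly linear time. We also give an algorithm with $\beta=\omega(1-1/d)+o(1)$, where $\omega$ is the matrix multiplication exponent. For $d=2$ this is optimal unless dense systems can be solved faster than matrices can be multiplied.

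## 1. Introduction

Gaussian processes are a standard model for regression with uncertainty estimates. Their main cost is linear algebra with an $n\times n$ Gram matrix, which takes $O(n^3)$ operations by Cholesky factorization.

SKI (Wilson & Nickisch, 2015) interpolates the kernel from $m$ grid points, so that multiplying by the approximate Gram matrix costs $O(n+m\log m)$. Moreno, Xiao & Mei (2025) bound the spectral error of this matrix by $O(nm^{-3/d})$. They take $n+m\log m$ as the cost of SKI and work out how much error must be accepted to keep that cost linear.

This trade-off presumes that approximating makes the problem easier. But inference requires a linear solve, and $n+m\log m$ is the cost of one multiplication. Can the SKI posterior be harder to compute than the exact posterior on the same data, whatever algorithm is used? If so, for which grids and noise levels?

| Task | Result |
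|---|---|
| SKI mean, $\sigma\ge h^\nu$ or $d=1$ | $\tilde O(n)$ |
| SKI mean, random inputs, $n\ge Cm\log m$ | $O(n)+\tilde O(m)$ |
| SKI mean, $d\ge2$ | $O(n)+\tilde O(m^{\omega(1-1/d)+o(1)})$ |
| SKI mean, $d=2$, $m\asymp n$ | An exponent below $\omega/2$ gives a dense solver with exponent below $\omega$ |
| SKI mean, $d\ge3$, $m\asymp n$ | An exponent below $2(1-1/d)$ gives a subquadratic sparse solver |
| SKI log-likelihood, $d\ge3$, $m\asymp n$ | An exponent below $2(1-1/d)$ refutes the $k$-Cycle Hypothesis |
| Exact GP mean on the hard inputs | $\tilde O(n)$ |

*Table 1. Results for a fixed Matérn kernel and well-spread inputs. The noise level is unrestricted unless stated.*

We make three contributions. 1) We identify two regimes for the SKI posterior precision. At high noise it is, up to constants, independent of the input locations. At low noise it is, up to constants, a sparse ridge matrix built from the interpolation weights. This gives the algorithms in Table 1. 2) We show that cubic convolution can simulate any linear system through the placement of the inputs alone, which separates SKI from the exact GP. 3) We show that the exponent in the threshold $\sigma=h^\nu$ is sharp, in an amortized sense. All our lower bounds are reductions from other problems and are therefore conditional.

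Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 studies the posterior precision and the interpolation matrix, and Section 5 applies the results to inference and estimation. Section 6 lists the limitations.

## 2. Related Work

Three lines of work are relevant. The first concerns the cost of SKI. Yadav, Sheldon & Musco (2021) stress that $O(n+m\log m)$ is a cost per iteration. They reduce it to $O(m\log m)$ using the regression form of SKI that we also use, and they ask whether efficient direct solvers exist. Gardner et al. (2018) and Wenger et al. (2022) reduce iteration counts for GPs by preconditioning. We know of no earlier end-to-end bounds for SKI with only logarithmic dependence on the noise, and no earlier lower bounds caused by the interpolation. That exact Matérn-type problems can be easy is known: Schäfer, Sullivan & Owhadi (2021) give nearly linear algorithms for Green's function kernels on homogeneously distributed points. We prove the case we need directly.

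The second line concerns hardness. The closest result is that of Kyng & Zhang (2017), who reduce general linear systems to truss, multicommodity and total variation systems. Our lower bounds are of the same kind. Here, however, the matrix entries cannot be chosen: the kernel and stencil are fixed, and only the inputs move. Lower bounds for exact kernel regression (Backurs, Indyk & Schmidt, 2017) require growing dimension. For general systems with $N$ nonzeros and about $N$ unknowns, the best running time we know is $\tilde O(N^2)$, which Kelner (2026) attains in bit complexity.

The third line supplies techniques. Lemma 4.1 adapts the sampling inequalities of Narcowich, Ward & Wendland (2005). Our grid solver combines reflection (Hestenes, 1941) with the fictitious space idea (Nepomnyaschikh, 1991). Encoding a computation in a determinant goes back to Valiant (1979). Reading cycle counts from a log-determinant follows Musco et al. (2018).

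## 3. Gaussian Processes, Structured Kernel Interpolation and the Cost Model

The dimension is fixed. Constants may depend on $d$, the kernel and the constants in the definitions below, and $C$ may change from line to line. We write $\lesssim$ and $\asymp$ for inequality and equality up to constants, in the semidefinite order for matrices. Unmarked norms are Euclidean or spectral.

### 3.1. Gaussian Processes

We observe $\mathbf y\in\mathbb R^n$ at inputs $x_1,\dots,x_n\in[0,1]^d$, called the *design*, with noise level $0<\sigma\le1$. The exact posterior mean at the test points is $\boldsymbol\mu=\mathbf K_{\cdot,\mathbf X}(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf y$.

**Assumption 3.1** (Matérn Class). The kernel is stationary with spectral density $\psi(\xi)\asymp(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$.

### 3.2. Structured Kernel Interpolation

Let $h=1/M$ and $\mathbf U=h\{-1,\dots,M+1\}^d$, so there are $m=(M+3)^d$ *nodes*. We assume that $M$ exceeds a suitable constant, since otherwise SKI costs $O(n)$.

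The cubic kernel of Keys (1981) is the even function $u$ equal to $\frac32x^3-\frac52x^2+1$ on $[0,1]$, to $-\frac12x^3+\frac52x^2-4x+2$ on $[1,2]$, and to zero beyond. In one dimension, the point $(j+\rho)h$ with $0\le\rho\le1$ gives the nodes $j-1,j,j+1,j+2$ the weights
$$-\tfrac12\rho(1-\rho)^2,\qquad u(\rho),\qquad u(1-\rho),\qquad -\tfrac12\rho^2(1-\rho).\tag{1}$$
In dimension $d$, the vector $\mathbf w(x)$ is the tensor product of these weights. Its entries sum to one, and their absolute values sum to at most $(5/4)^d$.

Let $\mathbf W$ have rows $\mathbf w(x_i)^\top$. The SKI Gram matrix is $\tilde{\mathbf K}=\mathbf W\mathbf K_{\mathbf U}\mathbf W^\top$, and the SKI log-likelihood $\tilde{\mathcal L}$ is the log-density of $\mathcal N(0,\tilde{\mathbf K}+\sigma^2\mathbf I)$ at $\mathbf y$. The SKI mean is $\tilde\mu(x)=\mathbf w(x)^\top\mathbf c^*$, where
$$\mathbf c^*=\mathbf K_{\mathbf U}\mathbf W^\top(\tilde{\mathbf K}+\sigma^2\mathbf I)^{-1}\mathbf y=\sigma^{-2}\mathbf H^{-1}\mathbf W^\top\mathbf y,\qquad \mathbf H=\mathbf K_{\mathbf U}^{-1}+\sigma^{-2}\mathbf W^\top\mathbf W.\tag{2}$$
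The matrix $\mathbf H$ is the posterior precision of the grid values.

**Definition 3.2.** Let $r=nh^d$. A design is *well spread* if, for a fixed integer $R$ and constants $c_1,c_2>0$, every closed axis-parallel cube of side $Rh$ in $[0,1]^d$ contains between $c_1r$ and $c_2r$ inputs. This forces $r\gtrsim1$.

### 3.3. Cost Model

Our algorithms are measured in exact arithmetic operations, with kernel evaluations at unit cost. The reductions also work on a word RAM. The notation $\tilde O$ hides powers of $\log(n/(\sigma\epsilon))$, or of $\log N$ for linear systems.

**Definition 3.3.** Given the data, $h$, $\sigma$, at most $n$ test points and $\epsilon\le1/4$, the *SKI mean problem* is to return $\hat{\boldsymbol\mu}$ with $\|\hat{\boldsymbol\mu}-\tilde{\boldsymbol\mu}\|\le\epsilon\|\mathbf y\|$. The *exact mean problem* has $\boldsymbol\mu$ in place of $\tilde{\boldsymbol\mu}$.

**Definition 3.4.** Fix any constant $a\ge1$. A matrix $\mathbf A\in\mathbb R^{p\times p}$ is *tame of size $N$* if it has at most $N$ nonzeros, $\|\mathbf A\|<1$, $\|\mathbf A^{-1}\|\le N^a$, and its entries are multiples of $2^{-B}$ with $B=\lceil a\log_2N\rceil$.

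After scaling, this covers all matrices with polynomially bounded integer entries and polynomial condition number.

## 4. Important Quantities

Section 4.1 determines $\mathbf H$ up to constants, which leads to the algorithms. Section 4.2 shows that $\mathbf W$ can encode any tame matrix, which leads to the lower bounds.

### 4.1. The Posterior Precision

The first lemma says that a grid vector which the data barely see must be rough. The proof compares the vector locally with a polynomial.

**Lemma 4.1.** *For a well-spread design, $\|\mathbf W\|^2\lesssim r$ and*
$$\mathbf I\lesssim r^{-1}\mathbf W^\top\mathbf W+h^{2\nu}\mathbf K_{\mathbf U}^{-1}.\tag{3}$$

*Proof.* See Appendix B.1. ∎

The two regimes are separated by the signal-to-noise ratio at the scale of one cell,
$$\Lambda=\frac{r\,h^{2\nu}}{\sigma^2}.$$

**Proposition 4.2.** *For a well-spread design,*
$$\mathbf H\asymp\begin{cases}\mathbf K_{\mathbf U}^{-1}+r\sigma^{-2}\mathbf I,&\Lambda\le1,\\ h^{-2\nu}\mathbf I+\sigma^{-2}\mathbf W^\top\mathbf W,&\Lambda\ge1.\end{cases}$$

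*Proof.* The upper bounds on $\mathbf H$ follow from $\|\mathbf W\|^2\lesssim r$ and from $\mathbf K_{\mathbf U}\gtrsim h^{2\nu}\mathbf I$ (Lemma A.1). If $\Lambda\le1$, multiplying (3) by $r\sigma^{-2}$ gives $r\sigma^{-2}\mathbf I\lesssim\mathbf H$. If $\Lambda\ge1$, multiplying it by $h^{-2\nu}$ gives $h^{-2\nu}\mathbf I\lesssim\mathbf H$. ∎

At low noise, all the difficulty therefore lies in $\mathbf W$.

### 4.2. The Interpolation Matrix

The outer weights in (1) are in the ratio $(1-\rho):\rho$. If observations pin the two inner nodes to zero, a further zero observation imposes an adjustable linear relation between the outer nodes. We treat the first coordinate as time and use these relations as the gates of a circuit.

The *registers* of the circuit are the points of the mesh $V=\{0,\dots,L-1\}^{d-1}$. A *step* is a linear map of $\mathbb R^V$ obtained by partitioning the registers into single registers and ordered adjacent pairs, and applying
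$$\alpha\mapsto\lambda\alpha\qquad\text{or}\qquad(\alpha,\alpha')\mapsto\big(\lambda\alpha,\ \alpha'+(1-\lambda)\alpha\big).\tag{4}$$
Each group has its own $\lambda\in\{\frac12,1,2\}$. The pair gate scales one register and preserves the sum of the two. The next lemma shows that these gates compute any tame matrix, and do so stably.

**Lemma 4.3.** *Let $d\ge2$ and let $\mathbf A\in\mathbb R^{p\times p}$ be tame of size $N$. There are steps $\mathbf S_1,\dots,\mathbf S_D$, with $D$ even, and lists $\mathcal I,\mathcal O$ of $p$ registers each, such that*
$$(\mathbf S_D\cdots\mathbf S_1)_{\mathcal O,\mathcal I}=\mathbf A,\qquad\|\mathbf S_t\cdots\mathbf S_{t'+1}\|_\infty\le N^C\quad(0\le t'<t\le D).$$
*One can take $L,D=\tilde O(N^{1/(d-1)})$. For $d=2$ one can instead take $L,D=\tilde O(p)$. The construction takes time $\tilde O(L^d)$.*

*Proof.* See Appendix B.2. ∎

We now turn the circuit into a design. Observing its input registers runs the circuit forwards. Observing its output registers instead forces $\mathbf A$ to be inverted.

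**Proposition 4.4.** *In the setting of Lemma 4.3, one can construct in time $\tilde O(n)$ a spacing $h=1/M$ and two well-spread designs, each consisting of $n=(M+1)^d$ distinct points of $\frac h6\mathbb Z^d$. Here $n=\tilde O(N^{d/(d-1)})$, or alternatively $n=\tilde O(p^2)$ if $d=2$. Their interpolation matrices $\mathbf W,\mathbf W'$ have the following properties.*

1. *The columns for nodes outside $[0,1]^d$ vanish. After deleting them, both matrices are square and invertible.*
2. *$\|\mathbf W^{-1}\|,\|\mathbf W'^{-1}\|\le N^C$ and $\det\mathbf W=\det\mathbf A\,\det\mathbf W'$.*
3. *There are $p$ test nodes at which $\mathbf W^{-1}\binom{\mathbf 0}{\mathbf b}$ equals $\mathbf A^{-1}\mathbf b$, for every $\mathbf b\in\mathbb R^p$.*

*Proof.* See Appendix B.3. ∎

When $\mathbf W$ is invertible and the noise is small, the kernel cancels from the mean. The next lemma needs only $\mathbf K_{\mathbf U}\succ0$, not Assumption 3.1.

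**Lemma 4.5.** *Suppose $\mathbf W$ has property 1. Let $\mathbf K_0$ and $\mathbf c_0^*$ be the restrictions of $\mathbf K_{\mathbf U}$ and $\mathbf c^*$ to the nodes in $[0,1]^d$, and put $\theta=\sigma^2\|\mathbf W^{-1}\|^2/\lambda_{\min}(\mathbf K_{\mathbf U})$. Then*
$$\|\mathbf c_0^*-\mathbf W^{-1}\mathbf y\|\le\theta\|\mathbf W^{-1}\|\|\mathbf y\|,$$
$$0\le\log\det(\tilde{\mathbf K}+\sigma^2\mathbf I)-2\log|\det\mathbf W|-\log\det\mathbf K_0\le n\theta.$$

*Proof.* Since $\tilde{\mathbf K}=\mathbf W\mathbf K_0\mathbf W^\top$, we have $\sigma^2\|\tilde{\mathbf K}^{-1}\|\le\theta$. By (2),
$$\mathbf c_0^*=\mathbf W^{-1}\mathbf y-\sigma^2\mathbf W^{-1}(\tilde{\mathbf K}+\sigma^2\mathbf I)^{-1}\mathbf y,$$
which gives the first claim. The middle expression in the second claim equals $\log\det(\mathbf I+\sigma^2\tilde{\mathbf K}^{-1})$. ∎

## 5. Gaussian Process Applications

We now fix any kernel satisfying Assumption 3.1. Section 5.1 treats the posterior mean and contains the main results. Section 5.2 treats the objective used for hyperparameter estimation.

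### 5.1. Posterior Inference

We begin with the algorithms. Each runs conjugate gradients with a preconditioner read off from Proposition 4.2.

**Theorem 5.1** (Upper Bounds). *For a well-spread design, the SKI mean problem can be solved in time $O(n)$ plus:*

1. *$\tilde O(m\sqrt{1+\Lambda})$. In particular, the total is $\tilde O(n)$ whenever $\sigma\ge h^\nu$.*
2. *$\tilde O(m)$ if $d=1$, and $\tilde O(m^{\omega(1-1/d)+o(1)})$ if $d\ge2$.*
3. *$\tilde O(m)$ if every input is a node.*

*If instead the inputs are i.i.d. with a density bounded above and below by positive constants, and $n\ge Cm\log m$, then time $O(n)+\tilde O(m)$ suffices with probability at least $1-1/m$.*

*Proof.* See Appendix C.1. ∎

At fixed noise, this justifies the cost accounting of Moreno et al. for the Matérn mean on well-spread designs, up to logarithms. Our main theorem shows that the accounting cannot be expected to hold at all noise levels, and that the interpolation is responsible.

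**Theorem 5.2** (Separation). *Let $d\ge2$ and $\beta\ge1$. Suppose the SKI mean problem with $\epsilon=1/4$ can be solved in time $\tilde O(n^\beta)$ for well-spread designs with $m\asymp n$. Then every tame system $\mathbf A\mathbf x=\mathbf b$ can be solved to relative error $\epsilon'\le1/2$ in time*
$$\tilde O\big(N^{\beta d/(d-1)}\log(1/\epsilon')\big),$$
*and, if $d=2$, also in time $\tilde O(p^{2\beta}\log(1/\epsilon'))$.*

*The reduction uses only instances with $\sigma\ge n^{-C}$. On each of them, the exact mean problem can be solved in time $\tilde O(n)$.*

*Proof.* See Appendix C.2. ∎

This has several consequences.

- **The exponent is tight in the plane.** For $d=2$, any $\beta<\omega/2$ would solve dense tame systems faster than matrix multiplication. For $d=3$, any $\beta<4/3$ would give a subquadratic sparse solver.
- **A small Gram matrix error does not prevent hardness.** Take $d=2$ and $\nu>3/2$. Repeat each observation $\lceil\log m\rceil$ times and multiply $\sigma^2$ by the same number, which leaves the posterior unchanged. Then $m\log m=O(n)$, and the bound of Moreno et al. gives $\|\mathbf K-\tilde{\mathbf K}\|=O(m^{-1/2}\log m)\to0$. The hard instances thus meet both of their criteria for accurate linear-time SKI.
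- **More inducing points can be faster.** Refining the grid sixfold makes SKI exact on these instances and nearly linear in cost.

The next theorem shows that hardness begins immediately below $\sigma=h^\nu$. The proof packs many small systems into one design.

**Theorem 5.3** (Sharp Threshold). *Let $d\ge2$ and $\delta>0$. Suppose the problem in Theorem 5.2 can be solved in time $n^{1+o(1)}$ when $\sigma=h^{\nu+\delta}$. Then, for some $J=N^{O(1)}$, any $J$ unrelated tame systems of size $N$ can be solved to inverse polynomial relative error in time $N^{d/(d-1)+o(1)}$ per system. For $d=2$, dense $p\times p$ tame systems can likewise be solved in time $p^{2+o(1)}$ per system.*

*Proof.* See Appendix C.3. ∎

We know of no way to improve the exponent of linear system solving by batching unrelated matrices.

### 5.2. Kernel Hyperparameter Estimation

For the log-likelihood, hardness follows from an existing conjecture. The *$k$-Cycle Hypothesis* (Ancona et al., 2019) states that for every $\eta>0$ there is a length $\ell$ for which directed $\ell$-cycles cannot be detected in time $O(E^{2-\eta})$ in graphs with $E$ edges. The proof subtracts the log-likelihoods of the two designs in Proposition 4.4.

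**Theorem 5.4.** *Let $d\ge2$ and $\beta\ge1$. Suppose $\tilde{\mathcal L}$ can be computed to additive error $\epsilon$ in time $\tilde O(n^\beta)$ for well-spread designs with $m\asymp n$. Then, for every fixed $\ell$, directed $\ell$-cycles can be detected in time $\tilde O(E^{\beta d/(d-1)})$. The $k$-Cycle Hypothesis therefore implies $\beta\ge2(1-1/d)$.*

*Proof.* See Appendix C.4. ∎

## 6. Discussion

Interpolating a kernel can turn a nearly linear problem into one that encodes general linear algebra. For Matérn kernels and well-spread designs, this requires $d\ge2$ and noise below $h^\nu$. A practical rule follows: keep $h^\nu\le\sigma$, by refining the grid or by adding a nugget of variance $h^{2\nu}$.

The results have limits. The hard designs are constructed, and sufficiently dense random designs are easy. On the hard designs, the SKI mean should not be expected to be close to the exact mean, because a small Gram matrix error need not be small relative to $\sigma^2$. For $d\ge3$, the exponents $2(1-1/d)$ and $\omega(1-1/d)$ agree only if $\omega=2$. We have not analyzed rounding errors, and we prove no upper bound for the log-likelihood. The cost of SKI for random designs with $n\asymp m$ remains open.

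## 7. Broader Impact

This work is theoretical. It is most relevant to low-noise uses of GPs, such as the emulation of computer experiments, where it cautions against judging either cost or accuracy from the Gram matrix error alone.

## A. Auxiliary Technical Results

Let $q=\lceil s\rceil$. For a multi-index $\gamma$, let $\Delta^\gamma\mathbf c$ list the undivided forward differences of order $\gamma$ whose stencils lie in $\mathbf U$.

**Lemma A.1.** *We have $\mathbf K_{\mathbf U}\gtrsim h^{2\nu}\mathbf I$. For $|\gamma|=q$, we have $\|\Delta^\gamma\mathbf c\|^2\lesssim h^{2\nu}\mathbf c^\top\mathbf K_{\mathbf U}^{-1}\mathbf c$.*

*Proof.* Put $\hat a(\zeta)=\sum_za_ze^{i\zeta\cdot z/h}$. Then $\mathbf a^\top\mathbf K_{\mathbf U}\mathbf a=\int_{[-\pi,\pi]^d}|\hat a|^2F$, where
$$F(\zeta)=h^{-d}\sum_{j\in\mathbb Z^d}\psi\Big(\frac{\zeta+2\pi j}{h}\Big)\asymp h^{2\nu}(h^2+|\zeta|^2)^{-s}.$$
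Here the terms with $j\ne0$ contribute $O(h^{2\nu})$ because $2s>d$. The first claim follows from $F\gtrsim h^{2\nu}$ and Parseval's identity.

Applying $(\Delta^\gamma)^\top$ multiplies $|\hat a|$ by at most $|\zeta|^q$, and $|\zeta|^{2q}F\lesssim h^{2\nu}$. Hence $\|\Delta^\gamma\mathbf K_{\mathbf U}^{1/2}\|^2\lesssim h^{2\nu}$, which is the second claim. ∎

**Lemma A.2.** *Let $\tau\ge0$, $0<\eta\le1/2$ and $\mathbf G=\mathbf K_{\mathbf U}+\tau^2\mathbf I$. There is a symmetric $\mathbf Q_\tau$ with $(1-\eta)\mathbf G^{-1}\preceq\mathbf Q_\tau\preceq\mathbf G^{-1}$ that can be applied in time $O(m\log m\log(1/\eta))$.*

*Proof.* Translate and dilate by a factor in $[1/3,1]$ so that $\mathbf U$ is the grid of spacing $h'=1/(M+2)$ in $[0,1]^d$. The kernel's RKHS norm remains uniformly equivalent to that of $H^s(\mathbb R^d)$. Let $\mathbf U'$ be the grid of the same spacing on $\mathbb T=(\mathbb R/3\mathbb Z)^d$.

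**Extension.** Solve the Vandermonde system $\sum_{j=1}^qa_j(-j)^i=1$ for $0\le i<q$. Let $\chi$ be a $C^q$ piecewise polynomial equal to one near zero and to zero beyond $1/(2q)$. Extend a function from $[0,1]$ to $[-1,2]$ by
$$\mathcal Ef(-x)=\chi(x)\sum_ja_jf(jx),\qquad\mathcal Ef(1+x)=\chi(x)\sum_ja_jf(1-jx),$$
and do this in each coordinate in turn. Derivatives of order below $q$ match across the faces. Thus restriction to the cube followed by $\mathcal E$ is bounded $H^i(\mathbb R^d)\to H^i(\mathbb T)$ for $i=0$ and $i=q$. By interpolation it is bounded for $i=s$.

The reflections send nodes to nodes. So $(\mathcal Ef)|_{\mathbf U'}=\mathbf E(f|_{\mathbf U})$, where $\mathbf E$ has $O(1)$ bounded nonzeros in each row and column.

**Circulant comparison.** Let $\mathbf C$ be the Gram matrix on $\mathbf U'$ of the kernel $\sum_j(1+|j|^2)^{-s}e^{2\pi ij\cdot(x-x')/3}$, whose RKHS is $H^s(\mathbb T)$. Summing aliases as in Lemma A.1, its eigenvalue at a frequency $j$ in the centered fundamental domain is $\asymp h'^{-d}(1+|j|^2)^{-s}$. Let $\mathbf C_0$ be the multilevel circulant matrix with exactly these eigenvalues.

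For any RKHS with invertible Gram matrix $\mathbf K_Z$ on a finite set $Z$,
$$\mathbf c^\top(\mathbf K_Z+\tau^2\mathbf I)^{-1}\mathbf c=\min\{\|f\|_{\mathrm{RKHS}}^2+\|\mathbf e\|^2:\ f|_Z+\tau\mathbf e=\mathbf c\}.$$
A representation $(f,\mathbf e)$ of $\mathbf c$ on $\mathbf U$ gives the representation $(\mathcal Ef,\mathbf E\mathbf e)$ of $\mathbf E\mathbf c$ on $\mathbf U'$. Conversely, a representation of $\mathbf E\mathbf c$ gives one of $\mathbf c$: restrict the vector, and multiply the function by a smooth cutoff equal to one on $[0,1]^d$ and supported in $(-1,2)^d$. Both maps are bounded, so
$$\mathbf P:=\mathbf E^\top(\mathbf C_0+\tau^2\mathbf I)^{-1}\mathbf E\asymp\mathbf G^{-1}$$
uniformly in $\tau$. The FFT applies $\mathbf P$ in time $O(m\log m)$.

**Refinement.** Scale $\mathbf P$ so that $c_0\mathbf G^{-1}\preceq\mathbf P\preceq\mathbf G^{-1}$, and set $\mathbf Q_\tau=\sum_{j=0}^{i-1}(\mathbf I-\mathbf P\mathbf G)^j\mathbf P$. Then
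$$\mathbf G^{1/2}\mathbf Q_\tau\mathbf G^{1/2}=\mathbf I-(\mathbf I-\mathbf G^{1/2}\mathbf P\mathbf G^{1/2})^i,$$
so $i=O(\log(1/\eta))$ suffices. ∎

We also use four standard results.

- **(F1) Conjugate gradients.** With preconditioned condition number $\kappa$, relative error $\eta$ in the energy norm is reached in $O(\sqrt\kappa\log(1/\eta))$ iterations.
- **(F2) Nested dissection** (Lipton, Rose & Tarjan, 1979, with fast multiplication of the dense blocks). Suppose a positive definite matrix on a cubic grid of $m$ nodes couples only nodes a bounded number of cells apart. It can be factored, and each system then solved, in time $m^{\omega(1-1/d)+o(1)}$ for $d\ge2$. For $d=1$ it is banded and the cost is $O(m)$.
- **(F3) Routing** (Alon, Chung & Graham, 1994). Every permutation of $\{0,\dots,L-1\}^{d-1}$ is a product of $O(L)$ rounds of disjoint adjacent swaps. Their construction uses odd–even sorting and bipartite edge coloring, and takes time $\tilde O(L^d)$ with the algorithm of Cole, Ost & Schirra (2001).
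- **(F4) Matrix Chernoff** (Tropp, 2012). Consider independent positive semidefinite $m\times m$ matrices of norm at most $C$ whose expected sum has spectrum in $[\mu_-,\mu_+]$. Their sum has spectrum in $[\mu_-/2,2\mu_+]$ with probability at least $1-2me^{-\mu_-/(8C)}$.

## B. Proofs Related to Important Quantities

### B.1. Proof of Lemma 4.1

The absolute row sums of $\mathbf W$ are $O(1)$ and its absolute column sums are $O(r)$. Hence $\|\mathbf W\|^2\lesssim r$.

Let $S$ be an integer constant chosen below, and let $\Omega\subset[0,1]^d$ be a cube of side $SRh$ with vertices at nodes. Enlarge it by $h$ on every side to obtain $\Omega^+$. The nodes of $\Omega^+$ form a box $\mathcal B\subset\mathbf U$ that contains the stencil of every point of $\Omega$.

**Polynomials.** Let $g$ have total degree below $q$, and let $g^*=\max_{\Omega^+}|g|$ be attained at $x^*$. Markov's inequality gives $|\partial_jg|\le2q^2g^*/(SRh)$ on $\Omega^+$.

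Choose a cube of side $Rh$ in $\Omega$ within sup-distance $h$ of $x^*$. For each input $x_i$ in this cube, the stencil lies within sup-distance $(R+3)h$ of $x^*$. Since the weights sum to one,
$$|\mathbf w(x_i)^\top g|_{\mathbf U}-g(x^*)|\le(5/4)^d\,\frac{2dq^2(R+3)}{SR}\,g^*\le\frac{g^*}2$$
once $S$ is large. There are at least $c_1r$ such inputs, so
$$(g^*)^2\lesssim r^{-1}\sum_{x_i\in\Omega}\big(\mathbf w(x_i)^\top g|_{\mathbf U}\big)^2.\tag{5}$$

**General vectors.** Let $\mathcal D(\mathbf c)$ be the sum of squares of all differences of order $q$ with stencil in $\mathcal B$. By Newton's formula, $\mathcal D$ vanishes on $\mathbb R^{\mathcal B}$ exactly at polynomials of degree below $q$. The box has a fixed shape, so on $\mathcal B$ we can write $\mathbf c=g+\mathbf e$ with $\|\mathbf e\|^2\lesssim\mathcal D(\mathbf c)$. As $\Omega$ contains $O(r)$ inputs, (5) gives
$$\sum_{z\in\mathcal B}c_z^2\lesssim(g^*)^2+\|\mathbf e\|^2\lesssim r^{-1}\sum_{x_i\in\Omega}(\mathbf w(x_i)^\top\mathbf c)^2+\mathcal D(\mathbf c).$$
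Cover $[0,1]^d$ by such cubes with bounded overlap. Their boxes cover $\mathbf U$. Summing and applying Lemma A.1 proves (3). ∎

### B.2. Proof of Lemma 4.3

**Shears and swaps.** The pair gate with $\lambda=2$, followed by halving the first register, gives $(\alpha,\alpha')\mapsto(\alpha,\alpha'-\alpha)$. Doubling the first register, followed by the pair gate with $\lambda=\frac12$, gives $(\alpha,\alpha'+\alpha)$. Three of these *shears* give a signed swap:
$$(\alpha,\alpha')\mapsto(\alpha,\alpha'-\alpha)\mapsto(\alpha',\alpha'-\alpha)\mapsto(\alpha',-\alpha).$$
These maps and their inverses take $O(1)$ steps and can run in parallel on disjoint pairs.

**Stages.** A *stage* either halves some registers or applies $\mathbf I+\mathbf Z$. Here $\mathbf Z$ has entries in $\{0,\pm1\}$, and the indices of its nonzero columns (*sources*) are disjoint from those of its nonzero rows (*targets*). We implement two kinds of $\mathbf Z$.

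(i) Suppose $\mathbf Z$ has at most one nonzero in each row and column. Use (F3), with signed swaps, to bring each source–target pair to consecutive positions on a Hamiltonian path of the mesh. Apply the shears, correcting for the accumulated signs, and undo the swaps. This takes $O(L)$ steps.

(ii) Suppose $d=2$ and $L=2p$. Regard the left $p$ registers as sources and the right $p$ as targets. In each round, swap every source that has a target immediately to its right with that target. After $2p-1$ rounds, each source has been swapped with each target exactly once. Just before each swap, apply the sign-corrected shear required by $\mathbf Z$, if any. Finally undo the swaps. This takes $O(p)$ steps.

In both cases, an initial segment of the stage is a product of three matrices: some $\mathbf I+\mathbf Z'$, where $\mathbf Z'$ retains a subset of the entries of $\mathbf Z$; a signed permutation; and a product of $O(1)$ steps. Since $\mathbf Z'^2=0$, the segment and its inverse have $\infty$-norm $O(p)$.

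**Dense matrices.** Write $\mathbf A=\sum_{j=1}^B2^{-j}\mathbf A_j$, with each $\mathbf A_j$ having entries in $\{0,\pm1\}$. Let $\mathcal I$ and $\mathcal O$ be the left and right halves of the line. For $j=B,\dots,1$, add $\mathbf A_j$ times the inputs to the outputs using (ii), and then halve the outputs. The resulting $(\mathcal O,\mathcal I)$ block is $\mathbf A$, and there are $O(pB)$ steps.

Any initial product of whole stages has the form $\begin{pmatrix}\mathbf I&0\\ \mathbf Y&2^{-i}\mathbf I\end{pmatrix}$, with $i\le B$ and all entries of $\mathbf Y$ at most 2 in absolute value. It and its inverse have $\infty$-norm $O(p2^B)$.

**Sparse matrices.** Use $p$ input registers, $p$ output registers, and two work registers for each nonzero $A_{ij}$. As $p\le N$, we can take $L=\lceil(4N)^{1/(d-1)}\rceil$. With all non-input registers starting at zero, proceed as follows.

1. Copy input $j$ to the first work register of every nonzero in column $j$, doubling the number of copies at each stage.
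2. Form $A_{ij}$ times this copy in the second work register by the add-and-halve procedure above.
3. Sum the second work registers of row $i$ along a binary tree, and add the result to output $i$.

This uses $O(\log N)$ stages, each a halving or of kind (i). Each stage and its inverse have $\infty$-norm at most 2.

**Conclusion.** In both constructions, $\boldsymbol\Pi_t=\mathbf S_t\cdots\mathbf S_1$ and $\boldsymbol\Pi_t^{-1}$ have $\infty$-norm at most $N^C$ for every $t$. The required bound follows from $\mathbf S_t\cdots\mathbf S_{t'+1}=\boldsymbol\Pi_t\boldsymbol\Pi_{t'}^{-1}$. Append identity steps to make $D$ even. ∎

### B.3. Proof of Proposition 4.4

Measure positions in units of $h$ and put $M=3\max(L,D)$. Call the nodes $3(t,v)$, for $0\le t\le D$ and $v\in V$, *active*, and the other nodes of $\{0,\dots,M\}^d$ *inactive*. For a vector $\mathbf c$ on these nodes, define $\mathbf z_t\in\mathbb R^V$ by $z_t(v)=(-1)^tc_{3(t,v)}$.

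**The design for $\mathbf W'$.** Place the following points.

- (P1) A point at every inactive node and at every node $3(0,v)$.
- (P2) The point $\big(3t-2+\frac1{1+\lambda},\,3v\big)$, whenever $\mathbf S_t$ scales register $v$ by $\lambda$, alone or as the first member of a pair.
- (P3) The point $\big(3t-\frac32,\,\frac32(v+v')\big)$, for each pair $(v,v')$ of $\mathbf S_t$.

Each step contributes one point per register, so the total is $(M+1)^d$. The points are distinct and lie in $\frac16\mathbb Z^d$. All their nonzero weights fall on $\{0,\dots,M\}^d$.

Every closed cube of side 2 contains an inactive node, and it contains at most $13^d$ points of $\frac16\mathbb Z^d$. The design is therefore well spread.

**The rows of $\mathbf W'$.** Suppose first that $\mathbf c$ vanishes at the inactive nodes. In (P2) the offset is $\rho=1/(1+\lambda)$, so $1-\rho=\lambda\rho$. By (1), the interpolated value is
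$$(-1)^{t+1}\tfrac12\rho^2(1-\rho)\,\big[z_t(v)-\lambda z_{t-1}(v)\big].$$
In (P3), each of the four active nodes has weight $(-1/16)^2$, and the interpolated value is
$$\tfrac{(-1)^t}{256}\big[z_t(v)+z_t(v')-z_{t-1}(v)-z_{t-1}(v')\big].$$
By (4), the first bracket is entry $v$ of $\mathbf z_t-\mathbf S_t\mathbf z_{t-1}$, and the second is the sum of its entries $v$ and $v'$.

For general $\mathbf c$, the rows belonging to step $t$ therefore give
$$\boldsymbol\Gamma_t(\mathbf z_t-\mathbf S_t\mathbf z_{t-1})+\text{(a combination of inactive values with bounded absolute row sums)}.$$
Here $\boldsymbol\Gamma_t$ is block diagonal, with blocks from a fixed finite set of invertible matrices.

Now consider $\mathbf W'\mathbf c=\mathbf g$. The rows (P1) determine $\mathbf z_0$ and the inactive values. The remaining rows are equivalent to
$$\mathbf z_t=\mathbf S_t\mathbf z_{t-1}+\mathbf e_t,\qquad\|\mathbf e_t\|_\infty\lesssim\|\mathbf g\|_\infty,$$
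with $\mathbf e_t$ determined by $\mathbf g$. So $\mathbf W'$ is invertible, and Lemma 4.3 gives $\|\mathbf W'^{-1}\|\le\sqrt n\,\|\mathbf W'^{-1}\|_\infty\le N^C$. If $\mathbf g$ is supported on the points $3(0,v)$, then every $\mathbf e_t$ vanishes.

**The design for $\mathbf W$.** For $i=1,\dots,p$, move the point at $3(0,\mathcal I_i)$ to the unoccupied node $3(D,\mathcal O_i)$. The design remains well spread. List these $p$ points last in both designs.

The unmoved rows of $\mathbf W$ and $\mathbf W'$ agree. Since $D$ is even, the moved rows read $\mathbf z_D$ on $\mathcal O$. Hence
$$\mathbf W\mathbf W'^{-1}=\begin{pmatrix}\mathbf I&0\\ \mathbf Y&\mathbf A\end{pmatrix},\qquad\|\mathbf Y\|\le\|\mathbf W'^{-1}\|.$$
Together with $\|\mathbf A^{-1}\|\le N^a$, this proves properties 1 and 2.

It also gives $\mathbf W^{-1}\binom{\mathbf 0}{\mathbf b}=\mathbf W'^{-1}\binom{\mathbf 0}{\mathbf A^{-1}\mathbf b}$. The last $p$ rows of $\mathbf W'$ read the values at the nodes $3(0,\mathcal I_i)$, so property 3 holds with these test nodes. ∎

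## C. Proofs Related to Gaussian Process Applications

### C.1. Proof of Theorem 5.1

Form $\mathbf W^\top\mathbf W$ and $\mathbf W^\top\mathbf y$ in time $O(n)$. The first couples only nodes within sup-distance $3h$, so it has $O(m)$ nonzeros.

**Accuracy.** From $\mathbf H\succeq\sigma^{-2}\mathbf W^\top\mathbf W$ and (2), we get $\|\mathbf c^*\|_{\mathbf H}\le\|\mathbf y\|/\sigma$. For any $\mathbf e$,
$$|\mathbf w(x)^\top\mathbf e|^2\le\big(\mathbf w(x)^\top\mathbf K_{\mathbf U}\mathbf w(x)\big)\big(\mathbf e^\top\mathbf K_{\mathbf U}^{-1}\mathbf e\big)\lesssim\|\mathbf e\|_{\mathbf H}^2.$$
It therefore suffices to find $\mathbf c^*$ with relative $\mathbf H$-norm error $O(\eta)$, where $\eta$ is a small constant times $\epsilon\sigma/\sqrt n$.

Replace $\mathbf K_{\mathbf U}^{-1}$ by $\mathbf Q_0$ from Lemma A.2. The resulting matrix satisfies $(1-\eta)\mathbf H\preceq\hat{\mathbf H}\preceq\mathbf H$, so the solution moves by at most $2\eta\|\mathbf c^*\|_{\mathbf H}$. A multiplication by $\hat{\mathbf H}$ costs $\tilde O(m)$. By (F1), it remains to choose preconditioners.

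**The case $\Lambda\le1$.** Put $\tau^2=\sigma^2/r$, so that $\tau^2\ge h^{2\nu}$. By Proposition 4.2 and Lemma A.1,
$$\mathbf H^{-1}\asymp(\mathbf K_{\mathbf U}^{-1}+\tau^{-2}\mathbf I)^{-1}=\tau^2\mathbf I-\tau^4(\mathbf K_{\mathbf U}+\tau^2\mathbf I)^{-1}\gtrsim h^{2\nu}\mathbf I.$$
Take $\mathbf Q_\tau$ with tolerance $\Lambda/2$, noting that $\log(2/\Lambda)=O(\log n)$. Then $\tau^2\mathbf I-\tau^4\mathbf Q_\tau$ exceeds $(\mathbf K_{\mathbf U}^{-1}+\tau^{-2}\mathbf I)^{-1}$ by a matrix between $0$ and $\frac12h^{2\nu}\mathbf I$. It is thus a preconditioner with $\kappa=O(1)$. The cost is $\tilde O(m)$, which meets all three bounds.

**The case $\Lambda>1$.** Now $\mathbf H\asymp\mathbf R:=h^{-2\nu}\mathbf I+\sigma^{-2}\mathbf W^\top\mathbf W$.

1. Since $\|\mathbf W\|^2\lesssim r$, the condition number of $\mathbf R$ is $O(\Lambda)$, and we use no preconditioner. If $\sigma\ge h^\nu$, then $\Lambda\le r$ and $m\sqrt{1+\Lambda}\lesssim n$.
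2. Factor $\mathbf R$ by (F2) and precondition with $\mathbf R^{-1}$, so that $\kappa=O(1)$.
3. If every input is a node, $\mathbf R$ is diagonal and can be inverted in time $O(m)$.

**Random inputs.** The four polynomials in (1) are linearly independent: evaluation at $\rho=0,1$ eliminates the middle two, and the outer two are not proportional. Their tensor products are therefore independent on each cell.

Each node of $\mathbf U$ lies in the stencil of between $1$ and $4^d$ cells, so $\mathbb E[\mathbf W^\top\mathbf W]\asymp r\mathbf I$. By (F4), $\mathbf W^\top\mathbf W\asymp r\mathbf I$ with probability at least $1-1/m$ when $C$ is large.

On this event the conclusions of Lemma 4.1 are immediate, so Proposition 4.2 holds. Moreover, $\mathbf R$ has condition number $O(1)$. Both cases above then cost $\tilde O(m)$. ∎

### C.2. Proof of Theorem 5.2

Take the design for $\mathbf W$ and the test nodes from Proposition 4.4, with $\mathbf y=\binom{\mathbf 0}{\mathbf b}$. Lemmas 4.5 and A.1 give
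$$\|\tilde{\boldsymbol\mu}-\mathbf A^{-1}\mathbf b\|\le N^C\sigma^2h^{-2\nu}\|\mathbf b\|.\tag{6}$$
Choose an inverse polynomial $\sigma$ for which the factor on the right is at most $1/4$. The assumed algorithm then returns $\hat{\mathbf x}$ with
$$\|\hat{\mathbf x}-\mathbf A^{-1}\mathbf b\|\le\tfrac12\|\mathbf b\|\le\tfrac12\|\mathbf A^{-1}\mathbf b\|,$$
where the last inequality uses $\|\mathbf A\|<1$.

Applying the same procedure to the residual $\mathbf b-\mathbf A\hat{\mathbf x}$ and adding the result halves the error again. Thus $\lceil\log_2(1/\epsilon')\rceil$ calls suffice. The two values of $n$ in Proposition 4.4 give the two running times.

For the exact mean, use the grid of spacing $h/6$. It has $O(n)$ nodes, and the design is well spread for it with $R=12$. Every input and test point is a node of this grid, so its weight vector is a coordinate vector. SKI on this grid therefore coincides with the exact GP at these points, and part 3 of Theorem 5.1 applies. ∎

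### C.3. Proof of Theorem 5.3

Let $J=Q^d$. Build the design of Proposition 4.4 for each matrix, padding the circuits so that all have the same value $M_0$ of $M$. Translate these designs by the vectors in $(M_0+1)\{0,\dots,Q-1\}^d$, and use a common grid with $M+1=Q(M_0+1)$.

The union is well spread, with $R=5$. Its interpolation matrix is block diagonal, because each point's nonzero weights stay in its own tile. Hence $\|\mathbf W^{-1}\|\le N^C$ independently of $J$, and (6) holds for the direct sum of the $J$ systems.

With $\sigma=h^{\nu+\delta}$, the factor in (6) is
$$N^Ch^{2\delta}\le N^CQ^{-2\delta}.$$
This is at most $1/4$ for some $Q=N^{O(1)}$, so the refinement of Appendix C.2 applies.

Scale each nonzero right-hand side to have norm in $[1,2]$. Each corresponding solution then has norm in $[1,2N^a]$. An overall relative error of $\epsilon'/(2N^a\sqrt J)$ therefore gives relative error $\epsilon'$ in every system. For inverse polynomial $\epsilon'$, this takes $O(\log N)$ calls.

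Finally, $n=J(M_0+1)^d$ is polynomial in $N$, so the total time is $J(M_0+1)^dN^{o(1)}$. Substituting the sizes from Proposition 4.4, with $N=p^2$ in the dense case, completes the proof. ∎

### C.4. Proof of Theorem 5.4

By color-coding (Alon, Yuster & Zwick, 1995), at a logarithmic cost we may assume that the vertices lie in $\ell$ cyclically ordered layers and that every edge goes to the next layer. Delete isolated vertices, leaving $p\le2E$. Let $\mathbf G$ be the adjacency matrix and $Z$ the number of $\ell$-cycles.

We have $\operatorname{tr}\mathbf G^j=0$ for $1\le j<\ell$ and $\operatorname{tr}\mathbf G^\ell=\ell Z$. Also $0\le\operatorname{tr}\mathbf G^j\le E^j$ for all $j\ge1$. Let $t$ be the largest power of two not exceeding $E^{-\ell-1}/8$. Then
$$-\log\det(\mathbf I-t\mathbf G)=\sum_{j\ge1}\frac{t^j\operatorname{tr}\mathbf G^j}{j}=t^\ell Z+e,\qquad0\le e\le2(tE)^{\ell+1}\le\frac{t^\ell}4.\tag{7}$$

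The matrix $\mathbf A=(\mathbf I-t\mathbf G)/2$ is tame of size $3E$, with $a$ depending only on $\ell$. Let $\tilde{\mathcal L}$ and $\tilde{\mathcal L}'$ be the SKI log-likelihoods at $\mathbf y=0$ for its two designs. By Proposition 4.4 and Lemma 4.5, the term $\log\det\mathbf K_0$ cancels from their difference, and
$$\big|\tilde{\mathcal L}'-\tilde{\mathcal L}-\log\det\mathbf A\big|\le E^C\sigma^2h^{-2\nu}.$$

Choose an inverse polynomial $\sigma$ that makes the right side at most $t^\ell/20$, and compute both log-likelihoods with $\epsilon=t^\ell/20$. Since $\log\det\mathbf A=\log\det(\mathbf I-t\mathbf G)-p\log2$, equation (7) determines $Z$ to within $1/4+3/20<1/2$, and hence exactly. The running time follows from $n=\tilde O(E^{d/(d-1)})$. ∎
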